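\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sym}{\operatorname{sym}}

\title{A Short Convergence Proof for the Retraction-Free EXTRA Method on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
Retraction-free methods let a network of agents optimize under orthogonality constraints without matrix factorizations. Li and Hu proved that one such method, RF-EXTRA, attains an exact $\mathcal O(1/K)$ rate with a constant stepsize. We give a short, self-contained proof of their theorem. One inequality for inexact gradient steps, applied to the penalty and then to the surrogate objective, yields both feasibility control and descent. One scalar recursion, in the form of a convex combination, keeps the network error bounded and lets it telescope together with the objective. The argument needs only three of the nine original stepsize restrictions, allows a smaller penalty parameter, and improves the leading constant from $32/3$ to $4$.
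\end{abstract}

\section{Introduction}
\label{sec:introduction}

In decentralized optimization, $n$ agents minimize the average of their private objectives while exchanging information only along the edges of a graph. In applications such as principal component analysis, the unknown must also lie on the Stiefel manifold $\St(d,r)=\{X\in\R^{d\times r}:X^\top X=I_r\}$. This leads to the problem
\[
\min_{X\in\St(d,r)} f(X):=\frac1n\sum_{i=1}^n f_i(X).
\]
The RF-EXTRA method of Li and Hu \cite{LiHu} solves it by running EXTRA \cite{Shi} on an approximate gradient of a penalized surrogate. Their main result \cite[Theorem~1]{LiHu} is an explicit $\mathcal O(1/K)$ bound on the stationarity and feasibility residuals of the averaged iterate.

The difficulty is that the surrogate is useful only near the manifold, so feasibility, consensus and descent have to be controlled together. The proof in \cite{LiHu} does this in six lemmas. It imports a coercivity estimate, follows the singular values of the average through a penalty step, and derives a recursion for the network error. It then unrolls that recursion, sums the squares of the resulting convolution, and absorbs the sum into a separate descent estimate. We therefore ask:

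\begin{center}
\emph{Does the full convergence theorem for RF-EXTRA follow from a few elementary one-step inequalities?}
\end{center}

\subsection{Related Work}

\subsubsection{Decentralized and inexact gradient methods in Euclidean space}

EXTRA was introduced for convex problems in \cite{Shi}, and nonconvex analyses include \cite{AY,QinPu}. Li and Hu cite \cite{QinPu} for the stability of its linear part, which we verify directly. Our Lemma~\ref{lem:step} is a standard inequality for inexact gradient steps. It appears, for example, in the analysis of PAGE \cite{PAGE}, as does the device of adding a multiple of a squared error to the objective to form a potential.

\subsubsection{Distributed optimization on the Stiefel manifold}

Decentralized methods with retractions were analyzed in \cite{Chen}. The surrogate, its approximate gradient and the neighborhood used below originate in the gradient-tracking method DESTINY of Wang and Liu \cite{WangLiu}. Other retraction-free distributed algorithms are studied in \cite{Sun,Song,PLADOS}, and \cite{Song} also uses a potential of the kind just described.

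The closest work is \cite{LiHu}, from which we keep the splitting into an average and a joint error, and the use of an equivalent norm for the latter. An automatically generated draft of that paper is reproduced in \cite{ReasFlow}. Our comparisons are with \cite{LiHu} only, and we know of no later proof of the theorem.

\subsubsection{Retraction-free optimization on the Stiefel manifold}

The algebraic identity in our Lemma~\ref{lem:geometry} appears in Xiao and Liu \cite[Lemma~2.10]{XiaoLiu}. Wang and Liu \cite[Lemma~2.2]{WangLiu} derive coercivity from it; we repeat their short computation and retain its quadratic dependence on the penalty parameter. For the landing method \cite{AblinPeyre}, Vary, Ablin, Gao and Absil \cite[Lemma~2.5]{Vary} obtain a safe stepsize from the smoothness of the penalty. We use the same idea for a direction whose remaining part need not be orthogonal to the penalty gradient.

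\subsection{Contribution}

We prove \cite[Theorem~1]{LiHu} on its whole parameter range, without invoking any result from the papers above. Two observations make the proof short.
\begin{itemize}
\item The averaged update is an inexact gradient step for two functions at once. For the penalty it has a bounded error, which keeps the average near the manifold. For the surrogate it has a small relative error plus a network error, which gives descent. One inequality thus replaces both the singular-value analysis and the term-by-term descent estimate of \cite[Lemmas~1 and~6]{LiHu}.
\item After rescaling, the next joint error is at most a convex combination of the current one and a small input. A convex combination preserves upper bounds and can be squared by convexity. This replaces \cite[Lemmas~3--5]{LiHu}, and no unrolling or summed error bound is needed.
\end{itemize}
The resulting Theorem~\ref{thm:rate} has weaker hypotheses and a stronger conclusion than the original, which we recover as Corollary~\ref{cor:original}.

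\subsection{Organization}

Section~\ref{sec:method} recalls the algorithm, Section~\ref{sec:theory} contains the proof, and Section~\ref{sec:conclusion} gives a brief summary. The algorithm is unchanged, so we refer to \cite{LiHu} for experiments.

\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\sym(A)=(A+A^\top)/2$. Agent $i$ holds $X_{i,k},s_{i,k}\in\R^{d\times r}$ at iteration $k$. The vertical stacks of these matrices are $\mathbf X_k,\mathbf s_k$, and their averages are $\bar X_k,\bar s_k$. With $J:=\frac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_d$, the deviations from the averages are $\widetilde{\mathbf X}_k:=(I-J)\mathbf X_k$ and $\widetilde{\mathbf s}_k:=(I-J)\mathbf s_k$.

\section{The Retraction-Free EXTRA Method}
\label{sec:method}

For a penalty parameter $\beta>0$, the penalty and the surrogate are
\[
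b(X):=\tfrac14\|X^\top X-I_r\|^2,
\qquad
h(X):=\tfrac32f(X)-\tfrac12f(XX^\top X)+\beta b(X),
\]
so that $\nabla b(X)=X(X^\top X-I_r)$. Agent $i$ evaluates the maps
\[
G_i(X):=\nabla f_i(XX^\top X)\frac{3I_r-X^\top X}{2}-X\sym\bigl(X^\top\nabla f_i(XX^\top X)\bigr),
\qquad
H_i:=G_i+\beta\nabla b.
\]
Their averages over $i$ are denoted by $G$ and $H$. On $\St(d,r)$, the map $G$ is the Riemannian gradient of $f$. The chain rule gives
\begin{equation}
\label{eq:mismatch}
\nabla h(X)-H(X)=\tfrac32\bigl(\nabla f(X)-\nabla f(XX^\top X)\bigr).
\end{equation}

Let $W$ be a symmetric doubly stochastic matrix, let $\theta\in(0,\frac12]$, and put $\mathbf W:=W\otimes I_d$ and $\mathbf V:=\theta I+(1-\theta)\mathbf W$. Write $\mathbf H_k$ for the stack of the matrices $H_i(X_{i,k})$ and $\bar H_k$ for their average. Given a stepsize $\alpha>0$, RF-EXTRA sets $\mathbf s_0=-\alpha\mathbf H_0$ and iterates
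\[
\mathbf X_{k+1}=\mathbf W\mathbf X_k+\mathbf s_k,
\qquad
\mathbf s_{k+1}=\mathbf s_k+(\mathbf W-\mathbf V)\mathbf X_k-\alpha(\mathbf H_{k+1}-\mathbf H_k).
\]
Taking averages shows that $\bar s_k+\alpha\bar H_k$ keeps its initial value $0$. Hence
\begin{equation}
\label{eq:average}
\bar X_{k+1}=\bar X_k-\alpha\bar H_k.
\end{equation}
Applying $I-J$ instead, we find that the \emph{joint error} $\mathbf p_k$ obeys
\begin{equation}
\label{eq:joint}
\mathbf p_{k+1}=P\mathbf p_k-\alpha\begin{bmatrix}0\\(I-J)(\mathbf H_{k+1}-\mathbf H_k)\end{bmatrix},
\qquad
\mathbf p_k:=\begin{bmatrix}\widetilde{\mathbf X}_k\\ \widetilde{\mathbf s}_k\end{bmatrix},
\qquad
P:=\begin{bmatrix}\mathbf W&I\\ \mathbf W-\mathbf V&I\end{bmatrix}.
\end{equation}
We regard $P$ as an operator on the space $\mathcal E$ of pairs of stacks with zero average. There it coincides with the transition matrix of \cite{LiHu}.

\section{Convergence Analysis}
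\label{sec:theory}

We first study one step of \eqref{eq:average}, then one step of \eqref{eq:joint}, and finally add the two estimates.

\subsection{Standing assumptions}

The sets and constants are those of \cite{LiHu}. Let
\[
\mathcal R:=\{X:\|X^\top X-I_r\|\le1/6\},
\qquad
\mathcal B:=\{X:\|X\|\le\sqrt{7r/6}+1\}.
\]
For $X\in\mathcal R$, the eigenvalues of $X^\top X$ lie in $[5/6,7/6]$. In particular, the ball $\mathcal B$ contains every point within distance $1$ of $\mathcal R$.

Let $L_g$, $L_b$ and $L_h$ be the Lipschitz constants on $\mathcal B$ of $G_i$, $\nabla b$ and $\nabla h$, and let $L_f$ be that of $\nabla f_i$ on $\mathcal B\cup\{XX^\top X:X\in\mathcal B\}$. Let $M_g$, $M_H$ and $C_0$ be the suprema over $\mathcal R$ of $\|G_i(X)\|$, $\|H_i(X)\|$ and $\|\nabla f_i(XX^\top X)\|$. In each case we take the maximum over $i$, so the same bounds hold for the averaged maps. Each $H_i$ is Lipschitz on $\mathcal B$ with constant $L_H:=L_g+\beta L_b$.

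\begin{assumption}[Smoothness]
\label{ass:smooth}
The functions $f_i$ are continuously differentiable, and the constants above are finite.
\end{assumption}

\begin{assumption}[Network]
\label{ass:network}
The second largest singular value $\sigma_2(W)$ of the symmetric doubly stochastic matrix $W$ is less than $1$.
\end{assumption}

As in \cite{LiHu}, the result is stated in terms of an arbitrary norm $\|\cdot\|_S$ on $\mathcal E$ and constants $0\le\sigma<1$ and $0<c_1\le c_2$ such that
\begin{equation}
\label{eq:norm}
\|P\mathbf p\|_S\le\sigma\|\mathbf p\|_S,
\qquad
c_1\|\mathbf p\|\le\|\mathbf p\|_S\le c_2\|\mathbf p\|
\qquad(\mathbf p\in\mathcal E).
\end{equation}
Such a norm exists. Indeed, diagonalizing $W$ splits $P$ into $2\times2$ blocks with characteristic polynomials $(z-1)(z-\lambda)+v-\lambda$, where $|\lambda|<1$ and $v=\theta+(1-\theta)\lambda\in(\lambda,1)$. Real roots lie in $(\lambda,1)$, and nonreal roots have $|z|^2=v<1$. So the powers of $P$ decay geometrically, and $\|\mathbf p\|_S:=\sum_{j\ge0}\|P^j\mathbf p\|$ satisfies \eqref{eq:norm} with $c_1=1$, some finite $c_2$, and $\sigma=1-1/c_2$.

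Fix any norm and constants satisfying \eqref{eq:norm}, and set
\[
\kappa:=\frac{c_2}{c_1},
\qquad
a:=\frac{1+\sigma}{2},
\qquad
B_H:=c_2L_H\sqrt n,
\qquad
\Delta_h:=h(\bar X_0)-\inf_{\mathcal R}h.
\]

\begin{assumption}[Initialization and parameters]
\label{ass:parameters}
For some $\delta_S>0$,
\begin{gather}
\bar X_0\in\mathcal R,
\qquad
\|\mathbf p_0\|_S\le\delta_S\le c_1\min\{1,\sqrt n/L_H\},
\label{eq:init}\\
\beta\ge\max\bigl\{17L_f,\ \tfrac{21}{5}C_0,\ 7(M_g+1)\bigr\},
\label{eq:beta}\\
\alpha L_h\le1,
\qquad
\kappa\alpha L_H\le\frac{1-\sigma}{8},
\qquad
\alpha^2B_HM_H\le(1-a)\delta_S.
\label{eq:alpha}
\end{gather}
\end{assumption}

These three assumptions are in force in the lemmas below. Since $\nabla b(X)=-X+o(\|X\|)$ near $0$, we have $L_b\ge1$, and so
\begin{equation}
\label{eq:small}
\alpha\beta\le\alpha\beta L_b\le\alpha L_H\le\tfrac18.
\end{equation}

\subsection{Neighborhood preservation and descent from one inequality}

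We begin with the inequality that will be applied to both $\beta b$ and $h$.

\begin{lemma}[Inexact gradient step]
\label{lem:step}
Let $\nabla\varphi$ be $(1/\alpha)$-Lipschitz on $\mathcal B$, and let $X$ and $X-\alpha D$ belong to $\mathcal B$. Then
\[
\varphi(X-\alpha D)\le\varphi(X)+\frac\alpha2\Bigl(\|D-\nabla\varphi(X)\|^2-\|\nabla\varphi(X)\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Integration along the segment gives $\varphi(X-\alpha D)\le\varphi(X)-\alpha\langle\nabla\varphi(X),D\rangle+\frac\alpha2\|D\|^2$. Now complete the square.
\end{proof}

To apply it to $h$, we need to know that $H$ approximates $\nabla h$ with a small relative error.

\begin{lemma}[Coercivity and relative error]
\label{lem:geometry}
For every $X\in\mathcal R$,
\[
\|H(X)\|^2\ge\|G(X)\|^2+\frac{\beta^2}{6}\|X^\top X-I_r\|^2,
\qquad
\|\nabla h(X)-H(X)\|\le\frac15\|H(X)\|.
\]
\end{lemma}

\begin{proof}
We omit the argument $X$. Put $Q:=X^\top X-I_r$, $N:=\nabla b=XQ$ and $F:=\nabla f(XX^\top X)$, and note that $\|N\|^2\ge\frac56\|Q\|^2$. Since $X^\top N$ is symmetric and $XX^\top N=N(I_r+Q)$,
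\[
\langle G,N\rangle=\langle F,N(I_r-\tfrac12Q)\rangle-\langle F,N(I_r+Q)\rangle=-\tfrac32\langle F,NQ\rangle.
\]
By \eqref{eq:beta}, it follows that $2|\langle G,N\rangle|\le3C_0\sqrt{6/5}\,\|N\|^2\le\frac45\beta\|N\|^2$. Therefore
\[
\|H\|^2=\|G+\beta N\|^2\ge\|G\|^2+\tfrac15\beta^2\|N\|^2,
\]
which gives the first claim and also $\beta\|N\|\le\sqrt5\,\|H\|$. Since $XX^\top X-X=N$, \eqref{eq:mismatch} and \eqref{eq:beta} yield
\[
\|\nabla h-H\|\le\tfrac32L_f\|N\|\le\tfrac{3\sqrt5}{34}\|H\|\le\tfrac15\|H\|.\qedhere
\]
\end{proof}

\begin{lemma}[One averaged step]
\label{lem:average}
Let $X\in\mathcal R$ and $\|D-H(X)\|\le e\le1$. Then $X^+:=X-\alpha D$ lies in $\mathcal R$, and
\[
h(X^+)\le h(X)-\tfrac{7}{25}\alpha\|H(X)\|^2+\alpha e^2.
\]
\end{lemma}

\begin{proof}
With $Q$ and $N$ as above, $\|D-\beta N\|\le M_g+1\le\beta/7$ and $\|N\|\le\sqrt{7/6}\,\|Q\|\le1/5$. Thus $\alpha\|D\|\le\alpha\beta\le1$, so $X^+\in\mathcal B$. By \eqref{eq:small} and \eqref{eq:alpha}, Lemma~\ref{lem:step} applies to both $\beta b$ and $h$.

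Take $\varphi=\beta b$ and multiply by $4/\beta$. With $\tau:=\frac53\alpha\beta\in(0,1)$, we obtain
\[
\|(X^+)^\top X^+-I_r\|^2
\le\|Q\|^2+2\alpha\beta\bigl(\tfrac1{49}-\tfrac56\|Q\|^2\bigr)
=(1-\tau)\|Q\|^2+\tau\cdot\tfrac{6}{245}\le\tfrac1{36}.
\]
Hence $X^+\in\mathcal R$. Now take $\varphi=h$ and write $\eta:=\|H(X)\|$. By Lemma~\ref{lem:geometry},
\[
h(X^+)-h(X)
\le\frac\alpha2\Bigl(\bigl(e+\tfrac15\eta\bigr)^2-\bigl(\tfrac45\eta\bigr)^2\Bigr)
\le\alpha e^2-\tfrac7{25}\alpha\eta^2.\qedhere
\]
\end{proof}

\subsection{Joint-error recursion as a convex combination}

We rescale the joint error so that it can serve as the number $e$ in Lemma~\ref{lem:average}. Define
\[
e_k:=\frac{L_H}{c_1\sqrt n}\|\mathbf p_k\|_S,
\qquad
\delta:=\frac{L_H}{c_1\sqrt n}\,\delta_S\le1,
\qquad
\eta_k:=\|H(\bar X_k)\|.
\]

\begin{lemma}[Joint-error recursion]
\label{lem:joint}
For every $k\ge0$, we have $\bar X_k\in\mathcal R$, $\|\bar H_k-H(\bar X_k)\|\le e_k\le\delta$, and
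\begin{equation}
\label{eq:convex}
e_{k+1}\le a\,e_k+(1-a)\min\{\delta,\ \eta_k/32\}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the statement that $\bar X_k\in\mathcal R$ and $e_k\le\delta$, which holds for $k=0$ by \eqref{eq:init}. By \eqref{eq:joint}, $\widetilde{\mathbf X}_k$ and $\widetilde{\mathbf X}_{k+1}$ are the upper blocks of $\mathbf p_k$ and $P\mathbf p_k$. So \eqref{eq:norm} gives
\begin{equation}
\label{eq:two-blocks}
\max\bigl\{\|\widetilde{\mathbf X}_k\|,\|\widetilde{\mathbf X}_{k+1}\|\bigr\}
\le\frac{\|\mathbf p_k\|_S}{c_1}=\frac{\sqrt n}{L_H}e_k\le\frac{\delta_S}{c_1}\le1.
\end{equation}
In particular every $X_{i,k}$ lies in $\mathcal B$, whence
\[
\|\bar H_k-H(\bar X_k)\|\le\frac{L_H}{n}\sum_{i=1}^n\|X_{i,k}-\bar X_k\|\le\frac{L_H}{\sqrt n}\|\widetilde{\mathbf X}_k\|\le e_k.
\]
Lemma~\ref{lem:average} with $D=\bar H_k$ now shows that $\bar X_{k+1}\in\mathcal R$. By \eqref{eq:two-blocks}, every $X_{i,k+1}$ lies in $\mathcal B$ as well. Since $\mathbf X_{k+1}-\mathbf X_k=\widetilde{\mathbf X}_{k+1}-\widetilde{\mathbf X}_k-\alpha\mathbf 1_n\otimes\bar H_k$,
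\[
\frac{\|\mathbf H_{k+1}-\mathbf H_k\|}{\sqrt n}
\le\frac{L_H}{\sqrt n}\|\mathbf X_{k+1}-\mathbf X_k\|
\le2e_k+\alpha L_H(e_k+\eta_k)
\le3e_k+\alpha L_H\eta_k.
\]
Taking $S$-norms in \eqref{eq:joint} therefore gives
\[
e_{k+1}\le(\sigma+3\kappa\alpha L_H)\,e_k+\kappa\alpha^2L_H^2\,\eta_k.
\]
The second condition in \eqref{eq:alpha} implies $\sigma+3\kappa\alpha L_H\le a$ and, with \eqref{eq:small}, $\kappa\alpha^2L_H^2\le(1-a)/32$. The third condition is equivalent to $\kappa\alpha^2L_H^2M_H\le(1-a)\delta$. As $\eta_k\le M_H$, this proves \eqref{eq:convex}. Finally, \eqref{eq:convex} gives $e_{k+1}\le\delta$, which closes the induction.
\end{proof}

\subsection{Exact O(1/K) convergence rate}

It remains to add the square of \eqref{eq:convex} to the descent estimate.

\begin{theorem}[Square summability of the residuals]
\label{thm:rate}
Under Assumptions~\ref{ass:smooth}--\ref{ass:parameters},
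\[
\sum_{k=0}^\infty\Bigl(\|G(\bar X_k)\|^2+\frac{\beta^2}{6}\|\bar X_k^\top\bar X_k-I_r\|^2\Bigr)
\le\sum_{k=0}^\infty\|H(\bar X_k)\|^2
\le\frac4\alpha\left(\Delta_h+\frac{L_H\|\mathbf p_0\|_S^2}{4nc_1^2}\right).
\]
\end{theorem}

\begin{proof}
All $\bar X_k$ lie in $\mathcal R$ by Lemma~\ref{lem:joint}, so the first inequality follows from Lemma~\ref{lem:geometry}. Lemmas~\ref{lem:average} and~\ref{lem:joint} and the convexity of $t\mapsto t^2$ give
\[
h(\bar X_{k+1})\le h(\bar X_k)-\tfrac7{25}\alpha\eta_k^2+\alpha e_k^2,
\qquad
e_{k+1}^2\le ae_k^2+(1-a)\frac{\eta_k^2}{1024}.
\]
Hence the potential $\Phi_k:=h(\bar X_k)-\inf_{\mathcal R}h+\frac{\alpha}{1-a}e_k^2\ge0$ satisfies
\[
\Phi_{k+1}\le\Phi_k-\bigl(\tfrac7{25}-\tfrac1{1024}\bigr)\alpha\eta_k^2\le\Phi_k-\frac\alpha4\eta_k^2.
\]
Summing gives $\sum_k\eta_k^2\le4\Phi_0/\alpha$. By \eqref{eq:alpha} we have $\frac{\alpha}{1-a}\le\frac1{4L_H}$, so $\Phi_0\le\Delta_h+e_0^2/(4L_H)$, which is the stated bound.
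\end{proof}

The theorem of Li and Hu follows by comparing constants.

\begin{corollary}[{\cite[Theorem~1]{LiHu}}]
\label{cor:original}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:network} hold, and define
\[
\Gamma_X^\sharp:=\frac{5L_H}{8n},
\qquad
C_{P,0}^\sharp:=\|\widetilde{\mathbf X}_0\|^2+\frac{2a^2\|\mathbf p_0\|_S^2}{c_1^2(1-a^2)},
\qquad
C_{P,1}:=\frac{2nc_2^2L_H^2}{c_1^2(1-a)^2}.
\]
Suppose that $\bar X_0\in\mathcal R$ and that, for some $\delta_S>0$,
\begin{gather*}
\|\mathbf p_0\|_S\le\delta_S\le c_1\min\left\{\frac1{1+\sigma_2(W)},\frac{\sqrt n}{L_H}\right\},
\qquad
\beta\ge\max\left\{56L_f^2,\frac{6+21C_0}{5},12\sqrt2(M_g+1)\right\},\\
\alpha\le\min\left\{\frac1{4L_H},\frac1{4\beta L_b},\frac1{4\beta},\frac{c_1(1-\sigma)}{8c_2L_H},\sqrt{\frac{(1-a)\delta_S}{B_HM_H}},\frac1{M_H+1},\frac3{8L_h},\frac3{32\Gamma_X^\sharp C_{P,1}},1\right\}.
\end{gather*}
Then, for every integer $K\ge0$, each of the three quantities
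\[
\frac1{K+1}\sum_{k=0}^K\|H(\bar X_k)\|^2,
\qquad
\frac1{K+1}\sum_{k=0}^K\|G(\bar X_k)\|^2,
\qquad
\frac\beta{K+1}\sum_{k=0}^K\|\bar X_k^\top\bar X_k-I_r\|^2
\]
is at most
\[
\frac{32\bigl(\Delta_h+\Gamma_X^\sharp C_{P,0}^\sharp\bigr)}{3\alpha(K+1)}.
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:init} is immediate. Since $\beta\ge7$ and $\beta\ge56L_f^2$, we have $\beta^2\ge392L_f^2\ge(17L_f)^2$, so \eqref{eq:beta} holds. The seventh, fourth and fifth bounds on $\alpha$ give \eqref{eq:alpha}. Thus Theorem~\ref{thm:rate} applies. The claim follows because $\beta^2/6\ge\beta$, $4\le32/3$ and, as $a\ge1/2$,
\[
\Gamma_X^\sharp C_{P,0}^\sharp\ge\frac{5L_H}{8n}\cdot\frac{2\|\mathbf p_0\|_S^2}{3c_1^2}\ge\frac{L_H\|\mathbf p_0\|_S^2}{4nc_1^2}.\qedhere
\]
\end{proof}

\begin{remark}
One of the six stepsize restrictions that Theorem~\ref{thm:rate} omits is $\alpha\le3/(32\Gamma_X^\sharp C_{P,1})$, which is of order $L_H^{-3}$. If all agents start from the same point of $\mathcal R$, then $\|\mathbf p_0\|_S\le\alpha c_2\sqrt n\,M_H$. In that case, for any $\beta$ satisfying \eqref{eq:beta}, Assumption~\ref{ass:parameters} holds for all sufficiently small $\alpha$.
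\end{remark}

\begin{remark}
The algorithm enters the proof only through \eqref{eq:average}, the form of the recursion \eqref{eq:joint}, and \eqref{eq:norm}. DESTINY \cite{WangLiu} can be written as $\mathbf X_{k+1}=\mathbf W(\mathbf X_k+\mathbf s_k)$ and $\mathbf s_{k+1}=\mathbf W\mathbf s_k-\alpha(\mathbf H_{k+1}-\mathbf H_k)$, with $\mathbf s_0=-\alpha\mathbf H_0$. It has the same form with $P=\left[\begin{smallmatrix}\mathbf W&\mathbf W\\0&\mathbf W\end{smallmatrix}\right]$, whose spectral radius on $\mathcal E$ is $\sigma_2(W)<1$. Theorem~\ref{thm:rate} therefore holds for DESTINY too, with a norm adapted to this $P$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave a self-contained proof of the exact $\mathcal O(1/K)$ rate of RF-EXTRA that uses only one-step estimates. The inexact gradient inequality controls both the feasibility and the descent of the average, and a convex combination controls the network. Adding the two gives a decreasing potential, from which the theorem of Li and Hu follows with fewer parameter restrictions and smaller constants.

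\end{document}
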